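\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\Flat}{\mathrm{Flat}^Q}
\newcommand{\Egen}{\mathcal E_{\mathrm{gen}}}
\newcommand{\Ent}{\mathsf H}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Quotient Flatness, Small-set Expansion, and Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper identifies the input distributions on which symmetry-quotient flatness guarantees generalization.
The existing guarantee assumes that small balls around the $n$ training inputs cover the test distribution, which takes exponentially many samples once the inputs carry full-dimensional noise.
We replace covering by \textit{small-set expansion}: every set of mass at least $e^{-R}$ must have a neighborhood of mass at least about $1/n$.
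Up to logarithms and the target accuracy, $R$ is the number of parameters per training example, and covering is the extreme case $R=\infty$.
Under this condition, we bound the test error of an arbitrary model by its quotient flatness and a local Taylor remainder.
The bound requires no balanced cover, no interpolation, and no Lipschitz target.
Its proof rests on a structure theorem: every expanding distribution splits into a few pieces with exponentially strong concentration.
We also prove a converse for every distribution.
When expansion fails, some model of the corresponding complexity has locally constant interpolation solutions with zero flatness and large test error.
At any fixed accuracy, the two directions match up to a constant factor in the radius and logarithmic factors in the other parameters.
\end{abstract}

\section{Introduction}
Flat minima of the training loss have long been expected to generalize \cite{hochreiter}.
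For models of arbitrary architecture, Ma and Ying \cite{maying} supplied a mechanism: flatness bounds the input gradients at the training points, and small input gradients keep the error small nearby.
Miyagawa \cite{miyagawa} carried this mechanism over to the quotient of parameter space by function-preserving symmetries.
The main theorem of that work states that an interpolation solution satisfies
\begin{align}\label{eq:old}
\Egen\le 2\nu\eps^2\bigl(\kappa\,\Flat+L_\star^2\bigr)+4M^2\delta .
\end{align}
Here $\Flat$ is the quotient flatness, $\kappa$ is a gauge constant, the target is $L_\star$-Lipschitz, and $M$ bounds both model and target.
The model must be affine on the $\eps$-balls around the training inputs.
These balls must cover test mass $1-\delta$, with no ball responsible for more than $\nu/n$ of it.

The covering hypothesis leaves two problems.
The first is its cost.
If the inputs carry Gaussian noise of covariance $I/d$, then every ball of radius $1/2$ has mass $e^{-\Omega(d)}$.
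The bound \eqref{eq:old} is then vacuous at all smaller radii until $n$ is exponential in $d$, however simple the underlying signal is.

The second is that it is unclear what should replace it.
Some hypothesis is needed, since flat solutions can fail to generalize \cite{wen}.
Concentration of measure is an alternative for models with a limited number of parameters \cite{bubeck,gao}, but it too is only known to be sufficient.
We therefore ask: \textit{On which input distributions does quotient flatness imply generalization?}

We show that the answer is given by one elementary condition.
Covering says, in essence, that the $\eps$-neighborhood of every \textit{point} has mass at least about $1/n$.
\textit{Small-set expansion} asks this only of \textit{sets of mass at least $e^{-R}$}.
In high dimension the difference is large.
For the noise above, a point needs radius about $1$, whereas such a set needs radius about $\sqrt{R/d}$.

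Our main result (Thm.~\ref{thm:main}) proves the flatness bound under expansion.
For a locally affine interpolation solution of a model with $p$ parameters, it reads
\begin{align}\label{eq:new}
\Egen\le C\eps^2\bigl(\kappa\,\Flat+L_\star^2\bigr)+CM^2\delta+M^2\,\widetilde O\Bigl(\frac{p}{nR}+\frac1n\Bigr),
\end{align}
where $\widetilde O$ hides logarithms.
The last term is absent when $R=\infty$.
The full statement also allows nonzero training loss and arbitrary bounded labels, and it charges a Taylor remainder in place of assuming local affinity.
For a low-dimensional signal observed under the noise above, the contribution of the noise is of order $\sqrt{p/(nd)}+1/d$ at bounded flatness, up to logarithms.
It is small far into the over-parameterized regime.

Expansion promises only that a neighborhood has mass about $1/n$, while a union bound over an over-parameterized model needs events of exponentially small probability.
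We close this gap with a structure theorem (Thm.~\ref{thm:decomp}), which cuts any expanding distribution into fewer than $n$ strongly concentrated pieces.
Finally, we prove that expansion is necessary, separately for each distribution (Thm.~\ref{thm:converse}).
Up to the losses made explicit in Cor.~\ref{cor:char}, this closes the cycle
$\text{small-set expansion}\Rightarrow\text{piecewise concentration}\Rightarrow\text{generalization from flatness}\Rightarrow\text{small-set expansion}$.

\section{Related Work}
\subsection{Flatness, Symmetry, and Covering}
Rescaling symmetries change the Hessian without changing the predictor \cite{dinh}, which motivates measuring flatness after they are removed \cite{pittorino}.
We take from \cite{miyagawa} the quotient framework, the passage from flatness to input smoothness (due to \cite{maying} in raw coordinates), and the flatness bound for linearly stable SGD.
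Our contribution is the last step, from input smoothness to generalization.
In \cite{maying,miyagawa} this step uses covering, as do the robustness bounds of \cite{xumannor}.

For two-layer networks, the architecture can take the place of covering.
Flatness then controls a norm of the weights, which gives polynomial sample complexity on spherical or Gaussian inputs \cite{wusu,vardhan}.
With biases, the rates depend on half-space depth and can suffer from the curse of dimensionality \cite{liang25,liang26}.
These results need no local affinity, but they are specific to one hidden layer.
Ours places no restriction on the layers after the first.

\subsection{Concentration, Robustness, and Expansion}
The closest results without covering are those of Bubeck and Sellke \cite{bubeck} and Gao \cite{gao}.
The former treat globally Lipschitz models on mixtures of isoperimetric distributions and identify the threshold $p\approx nd$.
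We borrow their idea of paying for a uniform net of the model with exponentially small probabilities.
The latter bounds the generalization gap by an empirical gradient norm and a second-order remainder, assuming Talagrand's transport inequality for the whole distribution.
Later work treats bounded supports \cite{wuhuang}, log-concave inputs \cite{peter}, robust generalization \cite{more}, and discontinuous classifiers \cite{vonberg}.
To our knowledge, this literature does not give a condition that is both sufficient and necessary for each distribution.

Expansion hypotheses of a different, multiplicative form appear in the theory of self-training \cite{wei}.
In metric measure geometry, Funano and Shioya \cite{funano} describe sequences of spaces without $k+1$ separated sets of non-negligible mass in terms of at most $k$ concentrated parts.
Their description is asymptotic, with $k$ fixed.
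Thm.~\ref{thm:decomp} is a quantitative statement of this kind, and its exponent loses only the logarithm of the number of parts.
Its proof selects a subset of nearly minimal growth ratio, a device we take from Petridis \cite{petridis}, and ends with a Vitali-type selection.

\section{Preliminaries}\label{sec:prelim}
Let $(x_i,y_i)_{i=1}^n$ be independent copies of $(X,Y)$, where $|Y|\le M$ and $X$ has law $P$ on a Borel set $\mathcal X\subset\mathbb R^d$ with $P(\{0\})=0$.
Fix an $L_\star$-Lipschitz function $f^\star:\mathcal X\to[-M,M]$ and $\zeta\ge0$ such that $|Y-f^\star(X)|\le\zeta$ almost surely.
This is no restriction, since $f^\star=0$, $L_\star=0$, $\zeta=M$ is always admissible.
The setting of \cite{miyagawa} is $\zeta=0$.
We write $B(x,r)$ for the open ball in $\mathcal X$ and $A^r:=\bigcup_{x\in A}B(x,r)$.
Subsets of $\mathcal X$ are Borel, logarithms are natural, and $C$ denotes absolute constants.

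\paragraph{Quotient geometry.}
Following \cite{miyagawa}, let a group $G$ act smoothly, freely, and properly on a parameter manifold $\Theta_{\mathrm{reg}}$ without changing the continuous function $f_\theta$.
The quotient $\mathcal M=\Theta_{\mathrm{reg}}/G$ carries a Riemannian metric $g^Q$ with gradient $\nabla^Q$, and the model descends to $\bar f_{[\theta]}$.
Set
\begin{align*}
\bar L([\theta]):=\frac1{2n}\sum_{i=1}^n\bigl(\bar f_{[\theta]}(x_i)-y_i\bigr)^2,
\qquad
\Flat([\theta]):=\frac1n\sum_{i=1}^n\|a_i^Q\|_{g^Q}^2,
\end{align*}
where $a_i^Q:=\nabla^Q\bar f_{[\theta]}(x_i)$.
At an interpolation solution, meaning $\bar L([\theta])=0$, the quotient flatness $\Flat$ equals the trace of the Riemannian Hessian of $\bar L$ \cite[Prop.~1]{miyagawa}.

Statements about $[\theta]$ are made under the gauge assumptions of \cite{miyagawa}.
In a local section, the model has the form $\tilde f(W_1x,\vartheta)$, it is differentiable at the training inputs, and $\|\nabla_{W_1}f(x_i)\|_F\le C_{\mathrm{sec}}\|a_i^Q\|_{g^Q}$ for all $i$.
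If $v$ is the gradient of $\tilde f$ in its first argument, then $\nabla_xf=W_1^\top v$ and $\nabla_{W_1}f=vx^\top$.
Hence, as in \cite[Thm.~1]{miyagawa},
\begin{align}\label{eq:smooth}
\frac1n\sum_{i=1}^n\|\nabla_x\bar f_{[\theta]}(x_i)\|^2\le\kappa\,\Flat([\theta]),
\qquad
\kappa:=\frac{\|W_1\|_{\mathrm{op}}^2C_{\mathrm{sec}}^2}{\min_i\|x_i\|^2}.
\end{align}

\paragraph{Test error and Taylor remainder.}
For $f=\bar f_{[\theta]}$, let $f^M$ be $f$ clipped to $[-M,M]$, and define
\begin{align*}
\Egen([\theta])&:=\mathbb E\bigl(f^M(X)-Y\bigr)^2,\\
\omega_r^2([\theta])&:=\frac1n\sum_{i=1}^n\min\Bigl\{4M^2,\sup_{x\in B(x_i,r)}\bigl|f(x)-f(x_i)-\nabla_xf(x_i)^\top(x-x_i)\bigr|^2\Bigr\}.
\end{align*}
If $|f|\le M$ and $\zeta=0$, then $\Egen$ is the error in \eqref{eq:old}.
Local affinity at radius $r$ means $\omega_r=0$.
If it fails at a fraction $\tau$ of the training inputs, then $\omega_r^2\le4M^2\tau$.
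If $\nabla_xf$ is $K$-Lipschitz on $\mathbb R^d$, then $\omega_r\le Kr^2/2$.

\paragraph{Model size.}
Fix a set $\mathcal S\subset\mathcal M$ of candidate solutions before the sample is drawn.
It has \textit{entropy at most $\Ent$} if there is a family of at most $e^{\Ent}$ Borel functions such that each $\bar f_{[\theta]}$ with $[\theta]\in\mathcal S$ is within $M/\sqrt n$ of one of them, uniformly on $\mathcal X$.
For ReLU networks, a standard normalization \cite{neyshabur} bounds the entropy by the parameter count times a logarithm.
The weights enter only through a function on the quotient, the \textit{path norm}.
This is the sum, over all paths from an input or a bias to the output, of the absolute product of the weights.

\begin{proposition}[Entropy of ReLU networks]\label{prop:entropy}
Consider a ReLU network of depth $D$ with $p$ weights and biases, and let $\|x\|_\infty\le B_0$ on $\mathcal X$, where $B_0\ge1$.
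For $\Pi\ge M$, the orbits of path norm at most $\Pi$ have entropy at most $p\log(3DpB_0\Pi\sqrt n/M)$.
See Appendix~\ref{app:entropy} for the proof.
\end{proposition}

\section{Small-set Expansion Implies Piecewise Concentration}
We now introduce the hypothesis that replaces local covering.

\begin{definition}[Small-set expansion]\label{def:exp}
Let $\eps>0$, $\delta\ge0$, $m\ge1$, and $R\in(0,\infty]$.
The law $P$ is $(\eps,\delta,m,R)$-expanding if there is a set $\mathcal X_0$ with $P(\mathcal X_0)\ge1-\delta$ such that every nonempty $A\subset\mathcal X_0$ satisfies
\begin{align}\label{eq:exp}
P(A)\ge e^{-R}\quad\Longrightarrow\quad P(A^\eps)\ge1/m .
\end{align}
\end{definition}

The condition becomes weaker as $R$ decreases or $m$ increases, and we will be able to take $m$ of order $n/\log n$.
It follows from covering, from concentration, and from combinations of the two.

\begin{proposition}[Sources of expansion]\label{prop:examples}
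\begin{enumerate}
\item[(a)] If the $\eps$-balls around $m\ge2$ independent samples from $P$ leave expected mass at most $\delta$ uncovered, then $P$ is $(\eps,4\delta,m,\infty)$-expanding.
\item[(b)] Let $R<\infty$, and let $P$ be a mixture of $N$ laws $P_j$ such that $P_j(A)\ge e^{-R}/2$ implies $P_j(A^\eps)\ge1/2$.
Then $P$ is $(\eps,2N/m,2m,R)$-expanding for every $m\ge1$.
\item[(c)] Let $X=\Psi(Z,\xi)$, where $\xi$ is a standard Gaussian vector independent of the random vector $Z$, and
$\|\Psi(z,g)-\Psi(z',g')\|\le\|z-z'\|+\sigma\|g-g'\|$ with $\sigma>0$.
Suppose $\Pr(\|Z-z\|\le\eps_0)\ge1/m$ for all $z$ in the support of $Z$.
Then $P$ is $(\eps_0+\sigma\sqrt{2R},0,2m,R)$-expanding for every $R<\infty$.
\end{enumerate}
See Appendix~\ref{app:examples} for the proof.
\end{proposition}

Part (b) allows any concentration profile, including the isoperimetric mixtures of \cite{bubeck}.
The next theorem reverses it.

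\begin{theorem}[Expansion implies piecewise concentration]\label{thm:decomp}
Let $P$ be $(\eps,\delta,m,R)$-expanding, and assume that
\begin{align*}
b:=\exp\Bigl(-\frac{R}{8\log(em)}\Bigr)\le\frac1{25m^2}.
\end{align*}
Then there are disjoint sets $V_1,\dots,V_J$ such that:
\begin{enumerate}
\item[(i)] $P(V_k)\ge1/(2m)$ for every $k$, so that $J\le2m$;
\item[(ii)] $P(\mathcal X_0\setminus\bigcup_kV_k)\le b$;
\item[(iii)] any two nonempty subsets of the same $V_k$, each of $P$-mass at least $6b$, are at distance less than $10\eps$.
\end{enumerate}
See Appendix~\ref{app:decomp} for the proof.
\end{theorem}

By (iii), a subset of $V_k$ with exponentially small mass $6b$ has a $10\eps$-neighborhood containing all of $V_k$ except for mass $6b$.
Thus, apart from mass $\delta+b$, every expanding law is a mixture of at most $2m$ concentrated laws.
The diameter of a piece may be much larger than $\eps$.
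The proof uses only the triangle inequality and holds in any separable metric space.

\section{Quotient Flatness Implies Generalization under Small-set Expansion}
The pieces of Thm.~\ref{thm:decomp} now take over the role of the covering balls.

\begin{theorem}[Quotient flatness implies generalization without covering]\label{thm:main}
Let $P$ be $(\eps,\delta,m,R)$-expanding, and let $\mathcal S$ have entropy at most $\Ent$.
Let $\beta\in(0,1)$ and $\lambda:=\log(16m/\beta)$, and assume $n\ge16m\lambda$ and $R\ge48\log^2n$.
With probability at least $1-\beta$, every $[\theta]\in\mathcal S$ satisfies
\begin{align}\label{eq:main}
\Egen\le C\Bigl(\eps^2\bigl(\kappa\,\Flat+L_\star^2\bigr)+M^2(\delta+\Delta)+\bar L+\omega_{10\eps}^2+\frac{\zeta^2m\lambda}{n}\Bigr),
\end{align}
where
\begin{align*}
\Delta:=\frac{(\Ent+\lambda)\log(em)}{nR}+\frac1n .
\end{align*}
If $R=\infty$, then \eqref{eq:main} holds with $\Delta=0$ and $\mathcal S=\mathcal M$.
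In both cases, the right-hand side without the term $M^2\delta$ bounds the part of $\Egen$ incurred on $\mathcal X_0$.
See Appendix~\ref{app:main} for the proof.
\end{theorem}

The last three terms of \eqref{eq:main} vanish for locally affine interpolation of a noiseless target, which gives \eqref{eq:new}.
Taking $f^\star=0$ removes the Lipschitz assumption at the price $M^2m\lambda/n$.
The term $\Delta$ is the usual counting bound $\Ent/n$ divided by $R/\log(em)$, so it can be small when the parameters far outnumber the samples.

By Prop.~\ref{prop:examples}(a), the case $R=\infty$ gives \eqref{eq:old} for models of any size and with no balance constant $\nu$.
The cost is an absolute constant, a logarithmic factor in the sample size, and a constant factor in the radius of affinity.
These costs need not be paid on mass that is already covered.
By the last assertion of the theorem, the estimate of \cite{miyagawa} on the covered region can be added to ours on $\mathcal X_0$, and $\delta$ becomes the mass outside both.

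An interpolation solution is called one-step mean-square quotient linearly stable, for learning rate $\eta$ and batch size $B$, if
$\mathbb E\|v-\frac\eta B\sum_{j=1}^Bg^Q(a^Q_{i_j},v)a^Q_{i_j}\|_{g^Q}^2\le\|v\|_{g^Q}^2$
for all tangent vectors $v$, where the $i_j$ are independent and uniform.
Such a solution has $\Flat\le2B/\eta$ \cite[Thm.~2]{miyagawa}.
Substituting this into \eqref{eq:main} proves the following.

\begin{corollary}[Quotient stability implies generalization without covering]\label{cor:stable}
Let $\zeta=0$.
On the event of Thm.~\ref{thm:main}, every interpolation solution in $\mathcal S$ that is stable in this sense satisfies
\begin{align*}
\Egen\le C\Bigl(\eps^2\Bigl(\frac{\kappa B}{\eta}+L_\star^2\Bigr)+M^2(\delta+\Delta)+\omega_{10\eps}^2\Bigr).
\end{align*}
\end{corollary}

As an illustration, we optimize $R$ for a signal observed under noise.

\begin{corollary}[Only the signal needs to be covered]\label{cor:noise}
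In the setting of Prop.~\ref{prop:examples}(c), let $\zeta=0$, $n\ge\max\{2,64m\log n\}$, and $F>0$.
Put $R:=48\log^2n+(M/\sigma)\sqrt{\Ent\log n/(Fn)}$ and $\eps:=\eps_0+\sigma\sqrt{2R}$.
With probability at least $1-1/n$, every interpolation solution in $\mathcal S$ with $\kappa\,\Flat+L_\star^2\le F$ and $\omega_{10\eps}^2\le F\eps^2$ satisfies
\begin{align}\label{eq:noise}
\Egen\le C\Bigl(F\eps_0^2+M\sigma\sqrt{\frac{F\,\Ent\log n}{n}}+F\sigma^2\log^2n+\frac{M^2}n\Bigr).
\end{align}
See Appendix~\ref{app:noise} for the proof.
\end{corollary}

Suppose that the signal is $k$-dimensional, in the sense that small balls of radius $t$ around its support points have mass at least a constant times $t^k$.
Then $\eps_0^2$ is of order $(\log n/n)^{2/k}$.
Let the noise be $\xi/\sqrt d$, projected onto the ball of radius $2$, so that $\sigma=d^{-1/2}$.
For the ReLU networks of Prop.~\ref{prop:entropy} and $M=1$, the bound becomes
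\begin{align*}
\Egen=\widetilde O\Bigl(Fn^{-2/k}+\sqrt{\frac{Fp}{nd}}+\frac Fd+\frac1n\Bigr).
\end{align*}
For bounded $F$ and $n$ polynomial in $d$, this tends to zero as long as $p$ stays below $nd$ by the logarithmic factors.
In the same regime, \eqref{eq:old} has either $\eps\ge1/2$ or $\delta\to1$.

\section{Generalization from Quotient Flatness Implies Small-set Expansion}
We next show that Def.~\ref{def:exp} cannot be substantially weakened for any distribution.

\begin{theorem}[Without expansion, flat solutions can overfit]\label{thm:converse}
Let $R<\infty$ and $Y=0$, and suppose that $P$ is not $(\eps,\delta,m,R)$-expanding.
Then there are a smooth model $\tilde f(W_1x,\vartheta)$ with values in $[0,M]$ and a set $\mathcal S$ of entropy at most $nR$ with the following property.
For every training set, $\mathcal S$ contains an interpolation solution with
\begin{align*}
\Flat=0\ \text{ for every metric }g^Q,
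\qquad
\omega_{\eps/4}=0,
\qquad
\Egen\ge M^2\Bigl(\delta-\frac nm\Bigr).
\end{align*}
See Appendix~\ref{app:converse} for the proof.
\end{theorem}

These solutions are linearly stable for every learning rate and batch size.
To compare the two directions, let $\delta_P(\eps,m,R)$ be the infimum of the $\delta$ for which $P$ is $(\eps,\delta,m,R)$-expanding.
Take $Y=0$ and $M=1$.
Let $\mathsf E_P(n,\Ent,r)$ be the supremum of the numbers $t$ for which some model has a set $\mathcal S$ of entropy at most $\Ent$ that contains, on an event of probability greater than $1/2$, an interpolation solution with $\Flat=0$, $\omega_r=0$, and $\Egen\ge t$.
It is the worst test error compatible with perfect flatness.

\begin{corollary}[Characterization by expansion]\label{cor:char}
For every $P$, all $n\ge200$, $\Ent>0$, $r>0$, and every $\gamma\in[1/n,1]$,
\begin{align*}
\mathsf E_P(n,\Ent,r)&\ge\delta_P\Bigl(4r,\ \frac n\gamma,\ \frac{\Ent}{n}\Bigr)-\gamma,\\
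\mathsf E_P(n,\Ent,r)&\le C\,\delta_P\Bigl(\frac r{10},\ \frac n{32\log n},\ \frac{\Ent\log n}{\gamma n}+48\log^2n\Bigr)+C\gamma .
\end{align*}
See Appendix~\ref{app:char} for the proof.
\end{corollary}

For a fixed accuracy $\gamma$ and $\Ent\ge n$, the arguments of $\delta_P$ in the two bounds differ by a factor $40$ in the radius and by polylogarithmic factors in $m$ and $R$.
Up to these factors, flatness forces generalization exactly when sets of mass $e^{-\Ent/n}$ have neighborhoods of mass $1/n$.

Thm.~\ref{thm:converse} also shows that the Taylor remainder cannot be omitted.
If $P$ has a density, cut $\mathcal X$ into $8n$ parallel slabs of equal mass.
For small $\eps$, the neighborhood of each slab has mass below $1/(4n)$, and every set of mass at least $1/4$ meets some slab in mass at least $1/(32n)$.
So $P$ is not $(\eps,3/4,4n,\log(32n))$-expanding, and entropy $n\log(32n)$ already permits zero flatness with error $M^2/2$.

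The solutions above say nothing about the dependence on the flatness itself.
The next example shows that this dependence is also attained.

\begin{proposition}[The flatness term is attained]\label{prop:sharp}
Let $1\le K\le N$ and $n=Nn_0\ge2$ be integers with $C_0\log^2n\le n_0\le d/32$, where $C_0$ is a large absolute constant.
Put $F:=37n_0K/N$ and $\Ent:=Kd\log(24n)$, and let $Y=0$ and $M=1$.
There are a law as in Prop.~\ref{prop:examples}(c), with $m=N$, $\eps_0=0$, and $\sigma=d^{-1/2}$, and a smooth model with a set $\mathcal S$ of entropy at most $\Ent$, such that the following holds.
With probability at least $1-1/n$, some interpolation solution in $\mathcal S$ has $\kappa\,\Flat\le F$, $\omega_1=0$, and
\begin{align*}
\Egen\ge\frac K{2N}\ge\frac1{13}\sqrt{\frac{F\,\Ent}{nd\log(24n)}} .
\end{align*}
Cor.~\ref{cor:noise} applies to this solution, and the right-hand side of \eqref{eq:noise} is at most $C(K/N)\log^2n$.
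See Appendix~\ref{app:sharp} for the proof.
\end{proposition}

\section{Limitations}
Three gaps remain.
First, the characterization loses a constant factor in the radius, and factors of $\log n$ and $1/\gamma$ in $m$ and $R$.
We do not know whether the factor $\log(em)$ in Thm.~\ref{thm:decomp} is needed in Euclidean space.
For a single concentrated distribution, direct arguments such as that of \cite{gao} can give sharper estimates than \eqref{eq:main}.
Second, the model in Thm.~\ref{thm:converse} is adapted to $P$.
Expansion is therefore necessary for guarantees that hold for all architectures, while a particular architecture may need less.
Finally, we assume independent samples, and the constant in front of $\bar L$ means that \eqref{eq:main} is not an excess-risk bound under label noise.

\begin{thebibliography}{99}
\bibitem{ball} Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry. Cambridge University Press (1997)
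\bibitem{vonberg} von Berg, J., Fono, A., Datres, M., Maskey, S., Kutyniok, G.: The price of robustness: Stable classifiers need overparameterization. arXiv:2603.02806 (2026)
\bibitem{borell} Borell, C.: The Brunn--Minkowski inequality in Gauss space. Invent. Math. \textbf{30} (1975)
\bibitem{bubeck} Bubeck, S., Sellke, M.: A universal law of robustness via isoperimetry. In: NeurIPS (2021)
\bibitem{davidson} Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol.~1 (2001)
\bibitem{dinh} Dinh, L., Pascanu, R., Bengio, S., Bengio, Y.: Sharp minima can generalize for deep nets. In: ICML (2017)
\bibitem{funano} Funano, K., Shioya, T.: Concentration, Ricci curvature, and eigenvalues of Laplacian. Geom. Funct. Anal. \textbf{23} (2013)
\bibitem{gao} Gao, R.: Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. Oper. Res. \textbf{71} (2023)
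\bibitem{hochreiter} Hochreiter, S., Schmidhuber, J.: Flat minima. Neural Comput. \textbf{9} (1997)
\bibitem{liang26} Liang, T., Cloninger, A., Parhi, R., Wang, Y.X.: Generalization below the edge of stability: The role of data geometry. In: ICLR (2026)
\bibitem{liang25} Liang, T., Qiao, D., Wang, Y.X., Parhi, R.: Stable minima of ReLU neural networks suffer from the curse of dimensionality: The neural shattering phenomenon. In: NeurIPS (2025)
\bibitem{maying} Ma, C., Ying, L.: On linear stability of SGD and input-smoothness of neural networks. In: NeurIPS (2021)
\bibitem{miyagawa} Miyagawa, T.: Symmetry-quotient flatness and generalization. arXiv:2609.31634 (2026)
\bibitem{more} More, M., Das, A., Ponde, J., Mandal, H., Varadarajan, V., Gupta, D.: Does order matter: Connecting the law of robustness to robust generalization. arXiv:2602.20971 (2026)
\bibitem{neyshabur} Neyshabur, B., Tomioka, R., Srebro, N.: Norm-based capacity control in neural networks. In: COLT (2015)
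\bibitem{peter} Peter, T.J.: A law of robustness for log-concave covariates. arXiv:2611.03653 (2026)
\bibitem{petridis} Petridis, G.: New proofs of Pl\"unnecke-type estimates for product sets in groups. Combinatorica \textbf{32} (2012)
\bibitem{pittorino} Pittorino, F., et al.: Deep networks on toroids: Removing symmetries reveals the structure of flat regions in the landscape geometry. In: ICML (2022)
\bibitem{vardhan} Vardhan, H., Taheri, H., Mazumdar, A.: Flatness and generalization: Learning multi-index models with homogeneous neural networks. arXiv:2606.04429 (2026)
\bibitem{wei} Wei, C., Shen, K., Chen, Y., Ma, T.: Theoretical analysis of self-training with deep networks on unlabeled data. In: ICLR (2021)
\bibitem{wen} Wen, K., Li, Z., Ma, T.: Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. In: NeurIPS (2023)
\bibitem{wusu} Wu, L., Su, W.J.: The implicit regularization of dynamical stability in stochastic gradient descent. In: ICML (2023)
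\bibitem{wuhuang} Wu, Y., Huang, H., Zhang, H.: A law of robustness beyond isoperimetry. In: ICML (2023)
\bibitem{xumannor} Xu, H., Mannor, S.: Robustness and generalization. Mach. Learn. \textbf{86} (2012)
\end{thebibliography}

\appendix
\section{Proofs}
We use quantiles in the following form.
Let $\phi$ be a real Borel function on a set $V$, and let $0<2a<P(V)$.
There are numbers $q^-\le q^+$ such that $V\cap\{\phi\le q^-\}$ and $V\cap\{\phi\ge q^+\}$ each have mass at least $a$, while $V\cap\{\phi<q^-\}$ and $V\cap\{\phi>q^+\}$ each have mass at most $a$.
We call them the \textit{$a$-quantiles of $\phi$ on $V$}.

\subsection{Proof of Prop.~\ref{prop:entropy}}\label{app:entropy}
\begin{proof}
Go through the hidden units layer by layer.
If the incoming vector of a unit, bias included, is zero, set its outgoing weights to zero.
Otherwise rescale the unit so that this vector has $\ell_1$-norm one.
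Neither operation changes the function or the path norm, and at the end the output vector has $\ell_1$-norm equal to the path norm.
So the function is $\Pi$ times a network in which every incoming vector has $\ell_1$-norm at most one.
All activations of such a network are bounded by $B_0$.

Round its weights toward zero to multiples of $t:=M/(DpB_0\Pi\sqrt n)\le1$.
Each layer remains $1$-Lipschitz in $\ell_\infty$ and adds an error of at most $ptB_0$.
The function thus changes by at most $\Pi DptB_0=M/\sqrt n$.
There are at most $(3/t)^p$ rounded networks.
\qed
\end{proof}

\subsection{Proof of Prop.~\ref{prop:examples}}\label{app:examples}
\begin{proof}
(a) The set $\mathcal X_0:=\{x:P(B(x,\eps))\ge1/m\}$ is Borel and satisfies \eqref{eq:exp} with $R=\infty$.
A point outside it is uncovered with probability at least $(1-1/m)^m\ge1/4$.
By Fubini's theorem, $P(\mathcal X\setminus\mathcal X_0)\le4\delta$.

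(b) Call a component light if its weight is below $1/m$, and heavy otherwise.
Let $\mathcal X_0$ consist of the $x$ for which the conditional probability of a light component, given $X=x$, is at most $1/2$.
The light components have total weight at most $N/m$, so Markov's inequality gives $P(\mathcal X_0)\ge1-2N/m$.
If $A\subset\mathcal X_0$ and $P(A)\ge e^{-R}$, then the heavy components contribute at least half of $P(A)$.
Hence some heavy $P_j$ has $P_j(A)\ge e^{-R}/2$, and $P(A^\eps)\ge P_j(A^\eps)/m\ge1/(2m)$.

(c) Let $P(A)\ge e^{-R}$.
By Fubini's theorem, there is $z$ in the support of $Z$ such that $A_z:=\{g:\Psi(z,g)\in A\}$ has Gaussian measure at least $e^{-R}$.
This is at least the measure of a half-space at distance $\sqrt{2R}$ from the origin.
Among sets of given Gaussian measure, half-spaces have the smallest neighborhoods \cite{borell}.
So $\Pr(\dist(\xi,A_z)<\sqrt{2R})\ge1/2$.
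If this event holds and $\|Z-z\|\le\eps_0$, then $\dist(X,A)<\eps_0+\sigma\sqrt{2R}$.
By independence, both hold with probability at least $1/(2m)$.
\qed
\end{proof}

\subsection{Proof of Thm.~\ref{thm:decomp}}\label{app:decomp}
\begin{proof}
Suppose first that $R=\infty$, so that $b=0$.
Take a maximal family of points $z_k\in\mathcal X_0$ with disjoint balls $B(z_k,\eps)$.
Each ball has mass at least $1/m$, so the family is finite.
By maximality, each point of $\mathcal X_0$ outside these balls lies in some $B(z_k,2\eps)$, and we assign it to the first such $k$.
Let $V_k$ be $B(z_k,\eps)$ together with the points assigned to $k$.
Its diameter is at most $4\eps$, and (i)--(iii) follow.

Now let $R<\infty$, and put $s:=4\log(em)/R$.
Then
\begin{align*}
e^{sR/4}=em,\qquad b^s=e^{-1/2},\qquad e^{-R/4}\le b\le\tfrac1{25},\qquad s\le1,
\end{align*}
where the last inequality follows from $b=e^{-1/(2s)}\le1/25$.

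\smallskip\noindent\textit{Step 1: extracting sets of minimal growth.}
Start with $T:=\mathcal X_0$, and repeat the following while $P(T)>e^{-R/4}$.
Consider the ratio
\begin{align*}
\Phi(A):=\frac{P(A^\eps)}{P(A)^s},\qquad A\subset T,\quad P(A)\ge e^{-R}.
\end{align*}
Its infimum is at least $1/m$ by \eqref{eq:exp}.
Choose an admissible set $D$ with $\Phi(D)\le(1+b)\inf\Phi$, and remove it from $T$.
Since $T$ itself was admissible,
\begin{align*}
\frac{P(D)^{-s}}{m}\le\Phi(D)\le(1+b)\Phi(T)\le e\cdot e^{sR/4}.
\end{align*}
Hence $P(D)^{-s}\le e^{sR/2}$, that is, $P(D)\ge e^{-R/2}$.
The procedure therefore stops.
It produces finitely many disjoint sets $D_1,D_2,\dots$ that cover $\mathcal X_0$ up to mass $e^{-R/4}\le b$.
Write $U_j:=D_j^\eps$, so that $P(U_j)\ge1/m$.

Let $A\subset D_j$ have relative mass $t:=P(A)/P(D_j)\ge b$.
Then $P(A)\ge e^{-R}$, so $A$ was admissible when $D_j$ was chosen.
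Consequently,
\begin{align}\label{eq:growth}
A^\eps\subset U_j
\qquad\text{and}\qquad
P(A^\eps)\ge\frac{t^s}{1+b}\,P(U_j).
\end{align}

\smallskip\noindent\textit{Step 2: both $D_j$ and $U_j$ are concentrated.}
Fix a $1$-Lipschitz function $\phi$ on $\mathcal X$, and let $q^-\le q^+$ be its $bP(D_j)$-quantiles on $D_j$.
We have $b^s/(1+b)\ge e^{-1/2}/1.04>1/2$.
By \eqref{eq:growth}, the $\eps$-neighborhoods of $D_j\cap\{\phi\le q^-\}$ and $D_j\cap\{\phi\ge q^+\}$ each carry more than half the mass of $U_j$.
They intersect, and so $q^+-q^-<2\eps$.
With $\mu_j:=(q^-+q^+)/2$, this gives
\begin{align}\label{eq:D}
P\bigl(D_j\cap\{|\phi-\mu_j|\ge\eps\}\bigr)\le2b\,P(D_j).
\end{align}
Next apply \eqref{eq:growth} to $A=D_j\cap\{|\phi-\mu_j|<\eps\}$.
Here $t\ge1-2b$ and $t^s\ge t$, so $t^s/(1+b)\ge1-3b$.
Since $|\phi-\mu_j|<2\eps$ on $A^\eps$,
\begin{align}\label{eq:U}
P\bigl(U_j\cap\{|\phi-\mu_j|\ge2\eps\}\bigr)\le3b .
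\end{align}

\smallskip\noindent\textit{Step 3: merging.}
This construction does not depend on $\phi$.
Go through the indices in order, and call $j$ a \textit{leader} if
\begin{align*}
U_j':=U_j\setminus\bigcup\{U_k:k<j,\ k\text{ a leader}\}
\end{align*}
has mass at least $1/(2m)$.
The sets $U_k'$ of the leaders are disjoint, so there are at most $2m$ leaders.
If $j$ is not a leader, then $U_j$ shares mass greater than $1/(2m)$ with the earlier leaders.
We can therefore choose a leader $\ell(j)$ with
\begin{align}\label{eq:overlap}
P(U_j\cap U_{\ell(j)})>\frac1{4m^2}>6b .
\end{align}
Let $U$ be the union of the $U_k$ over all leaders, which is also the union of their $U_k'$.
For each leader $k$, define
\begin{align*}
V_k:=U_k'\cup\bigcup_{j:\,\ell(j)=k}(D_j\setminus U).
\end{align*}
These sets are disjoint, each has mass at least $1/(2m)$, and their union contains every $D_j$.
This proves (i) and (ii).

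\smallskip\noindent\textit{Step 4: each $V_k$ is concentrated.}
Let $\ell(j)=k$.
By \eqref{eq:U} and \eqref{eq:overlap}, some point satisfies both $|\phi-\mu_j|<2\eps$ and $|\phi-\mu_k|<2\eps$.
So $|\mu_j-\mu_k|<4\eps$.
Using \eqref{eq:U} on $U_k'$ and \eqref{eq:D} on the disjoint sets $D_j$, we obtain
\begin{align*}
P\bigl(V_k\cap\{|\phi-\mu_k|\ge5\eps\}\bigr)\le3b+2b\sum_jP(D_j)\le5b .
\end{align*}
Given $A,A'\subset V_k$ of mass at least $6b$, take $\phi=\dist(\cdot,A)$.
Each of the two sets contains a point with $|\phi-\mu_k|<5\eps$.
Since $\phi=0$ on $A$, some point of $A'$ has $\phi<10\eps$.
This proves (iii).
\qed
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}
\begin{proof}
Since $\lambda\ge\log16$, we have $n\ge44m$, and so $\log(em)\le\log n$.
The assumption on $R$ then gives $b\le n^{-6}\le1/(25m^2)$.
Let $V_1,\dots,V_J$ be the sets of Thm.~\ref{thm:decomp}, and let $V$ be their union.
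They do not depend on the sample.
Write $\Xi:=Y-f^\star(X)$ and $\Xi_i:=y_i-f^\star(x_i)$.

\smallskip\noindent\textit{Step 1: the sample represents each piece.}
Let $n_k$ be the number of training inputs in $V_k$.
By Chernoff's bound, $n_k\ge nP(V_k)/2$ except with probability $e^{-n/(16m)}\le e^{-\lambda}$.

Suppose $\zeta>0$, and condition on which inputs lie in $V_k$.
The corresponding $\Xi_i$ are independent, with the law of $\Xi$ given $X\in V_k$.
Let $\mu$ and $v$ be the mean and variance of this law, and let $\hat\mu$ and $\hat v$ be the averages of $\Xi_i$ and $(\Xi_i-\mu)^2$ over these inputs.
Except with probability $3e^{-\lambda}$,
\begin{align*}
(\hat\mu-\mu)^2\le\frac{2\zeta^2\lambda}{n_k},
\qquad
\hat v\ge\frac v2-\frac{4\zeta^2\lambda}{n_k}.
\end{align*}
The first estimate is Hoeffding's inequality.
For the second, apply Markov's inequality to $\exp(-\sum_iT_i)$, where $T_i:=(\Xi_i-\mu)^2/(4\zeta^2)\in[0,1]$, and use $e^{-T_i}\le1-T_i/2$.
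Then, simultaneously for all $c\in\mathbb R$,
\begin{align*}
\frac1{n_k}\sum_{x_i\in V_k}(c-\Xi_i)^2
&\ge\tfrac12(c-\mu)^2-2(\hat\mu-\mu)^2+\hat v\\
&\ge\tfrac12\,\mathbb E\bigl[(c-\Xi)^2\mid X\in V_k\bigr]-\frac{8\zeta^2\lambda}{n_k}.
\end{align*}
For $\zeta=0$ this conclusion is trivial.

Given real numbers $c_k,\tau_k$, let $\Gamma(x,t):=(c_k-t)^2+\tau_k^2$ for $x\in V_k$, and $\Gamma(x,t):=0$ for $x\notin V$.
Use $P(V_k)\le2n_k/n$ and sum over the $J\le2m$ pieces.
Except with probability $8me^{-\lambda}$, every choice of the $c_k$ and $\tau_k$ satisfies
\begin{align}\label{eq:transfer}
\mathbb E\,\Gamma(X,\Xi)\le\frac4n\sum_{i=1}^n\Gamma(x_i,\Xi_i)+\frac{64\zeta^2m\lambda}{n}.
\end{align}

\smallskip\noindent\textit{Step 2: few training inputs are exceptional.}
Assume $R<\infty$ until the last paragraph.
Put $\alpha:=M/\sqrt n$, and fix a uniform $\alpha$-net for $\mathcal S$ with at most $e^{\Ent}$ elements.
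For an element $h$, let $u_h:=h^M-f^\star$, and let $q_k^-\le q_k^+$ be the $6b$-quantiles of $u_h$ on $V_k$.
They exist because $12b<1/(2m)$.
Let $N_h$ consist of the points $x\in V_k$, for any $k$, that violate at least one of the four conditions
\begin{align*}
u_h(x)&\ge q_k^-,& x&\in\bigl(V_k\cap\{u_h\le q_k^-\}\bigr)^{10\eps},\\
u_h(x)&\le q_k^+,& x&\in\bigl(V_k\cap\{u_h\ge q_k^+\}\bigr)^{10\eps}.
\end{align*}
Within $V_k$, each condition fails on mass at most $6b$.
This holds on the left by the choice of quantiles, and on the right by Thm.~\ref{thm:decomp}(iii).
Hence $P(N_h)\le48mb$, and $nP(N_h)\le n^3b\le\sqrt b$.

For $t>0$, the probability that at least $t$ training inputs lie in $N_h$ is at most $(nP(N_h))^{\lceil t\rceil}\le b^{t/2}$.
This equals $e^{-\Ent-\lambda}$ for $t=16(\Ent+\lambda)\log(em)/R$.
By a union bound, except with probability $e^{-\lambda}$,
\begin{align}\label{eq:few}
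\frac1n\,\#\{i:x_i\in N_h\}\le16\Delta\qquad\text{for every }h\text{ in the net}.
\end{align}
The total failure probability of \eqref{eq:transfer} and \eqref{eq:few} is at most $9me^{-\lambda}<\beta$.
From now on we assume both.

\smallskip\noindent\textit{Step 3: a small ball sees the range of a whole piece.}
Fix $[\theta]\in\mathcal S$, and write $f=\bar f_{[\theta]}$.
Put $u:=f^M-f^\star$ and
\begin{align*}
o(x):=\sup_{x'\in B(x,10\eps)}|u(x')-u(x)| .
\end{align*}
Choose $h$ in the net within $\alpha$ of $f$, so that $|u-u_h|\le\alpha$.
Define $\Gamma$ with
\begin{align*}
c_k:=\frac{q_k^-+q_k^+}2,\qquad\tau_k:=\frac{q_k^+-q_k^-}2+\alpha .
\end{align*}
Then $|c_k|\le2M$ and $\tau_k\le3M$.
Let $x\in V_k\setminus N_h$.
We have $u_h(x)\in[q_k^-,q_k^+]$, and $B(x,10\eps)$ contains two points at which the values of $u$ differ by at least $q_k^+-q_k^--2\alpha$.
Therefore
\begin{align}\label{eq:key}
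|u(x)-c_k|\le\tau_k\le o(x)+2\alpha\qquad(x\in V_k\setminus N_h).
\end{align}

\smallskip\noindent\textit{Step 4: conclusion.}
Note that $f^M(X)-Y=u(X)-\Xi$.
By \eqref{eq:key}, its square is at most $2\Gamma(X,\Xi)$ when $X\in V\setminus N_h$, and it is always at most $4M^2$.
With Thm.~\ref{thm:decomp}(ii) and $b+48mb\le1/n\le\Delta$, this gives
\begin{align}\label{eq:test}
\mathbb E\bigl[(f^M(X)-Y)^2\,\mathbf 1\{X\in\mathcal X_0\}\bigr]\le2\,\mathbb E\,\Gamma(X,\Xi)+4M^2\Delta .
\end{align}
For a training input $x_i\in V_k\setminus N_h$, \eqref{eq:key} and $|y_i|\le M$ give
\begin{align*}
\Gamma(x_i,\Xi_i)\le2(u(x_i)-\Xi_i)^2+3\tau_k^2\le2(f(x_i)-y_i)^2+6\,o(x_i)^2+24\alpha^2 .
\end{align*}
For $x_i\in N_h$ we have $\Gamma(x_i,\Xi_i)\le25M^2$, and for $x_i\notin V$ we have $\Gamma(x_i,\Xi_i)=0$.
By \eqref{eq:few} and $\alpha^2\le M^2\Delta$,
\begin{align}\label{eq:train}
\frac1n\sum_{i=1}^n\Gamma(x_i,\Xi_i)\le4\bar L+\frac6n\sum_{i=1}^no(x_i)^2+424M^2\Delta .
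\end{align}
Clipping is $1$-Lipschitz and has range $[-M,M]$.
Hence $o(x_i)\le10\eps\|\nabla_xf(x_i)\|+10\eps L_\star+w_i$, where $w_i^2$ is the $i$-th summand in the definition of $\omega_{10\eps}^2$.
By \eqref{eq:smooth},
\begin{align}\label{eq:osc}
\frac1n\sum_{i=1}^no(x_i)^2\le300\,\eps^2\bigl(\kappa\,\Flat+L_\star^2\bigr)+3\,\omega_{10\eps}^2 .
\end{align}
Combining \eqref{eq:test}, \eqref{eq:transfer}, \eqref{eq:train}, and \eqref{eq:osc} bounds the error on $\mathcal X_0$ as claimed.
The complement of $\mathcal X_0$ contributes at most $4M^2\delta$.

If $R=\infty$, skip Step 2.
For any $[\theta]\in\mathcal M$, take $q_k^-:=\inf_{V_k}u$, $q_k^+:=\sup_{V_k}u$, $\alpha:=0$, and $N_h:=\varnothing$.
Now $V_k\subset B(x,10\eps)$ for every $x\in V_k$, so \eqref{eq:key} holds.
Since $b=0$, Step 4 goes through with $\Delta=0$.
\qed
\end{proof}

\subsection{Proof of Cor.~\ref{cor:noise}}\label{app:noise}
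\begin{proof}
By Prop.~\ref{prop:examples}(c), $P$ is $(\eps,0,2m,R)$-expanding.
Apply Thm.~\ref{thm:main} with $2m$ in place of $m$ and $\beta=1/n$.
Then $\lambda=\log(32mn)\le2\log n$, so the condition on $n$ holds, and $\Delta\le\Ent\log n/(nR)+2/n$.
By the choice of $R$,
\begin{align*}
M^2\Delta&\le M\sigma\sqrt{F\,\Ent\log n/n}+2M^2/n,\\
F\eps^2&\le2F\eps_0^2+192F\sigma^2\log^2n+4M\sigma\sqrt{F\,\Ent\log n/n}.
\end{align*}
Insert these bounds into \eqref{eq:main}.
\qed
\end{proof}

\subsection{Proof of Thm.~\ref{thm:converse}}\label{app:converse}
\begin{proof}
Choose a maximal family of disjoint sets $A_1,\dots,A_K$ with $P(A_j)\ge e^{-R}$ and $P(A_j^\eps)<1/m$.
Then $K\le e^R$.
Let $A$ be their union.
By maximality, \eqref{eq:exp} holds for all subsets of $\mathcal X\setminus A$.
Since $P$ is not expanding, $P(A)>\delta$, and in particular $K\ge1$.

Choose smooth functions $\psi_0,\dots,\psi_K:\mathbb R^d\to[0,1]$ as follows.
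The function $\psi_0$ equals $1$ on $A$ and vanishes where $\dist(\cdot,A)\ge\eps/4$.
For $j\ge1$, the function $\psi_j$ equals $1$ where $\dist(\cdot,A_j)\le3\eps/4$ and vanishes where $\dist(\cdot,A_j)\ge\eps$.
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1/4,1/4]$, and zero outside $(-1/2,1/2)$.
With the trivial group, $W_1\in\mathbb R^{d\times d}$, and $\vartheta\in\mathbb R^n$, define
\begin{align*}
\tilde f(z,\vartheta):=M\psi_0(z)\prod_{i=1}^n\Bigl(1-\sum_{j=1}^K\chi(\vartheta_i-j)\,\psi_j(z)\Bigr).
\end{align*}
Let $\mathcal S$ consist of the parameters with $W_1=I$ and $\vartheta\in\{1,\dots,K\}^n$.
It has at most $e^{nR}$ elements.

Given the training inputs, let $\vartheta_i$ be the index of a set $A_j$ nearest to $x_i$.
The resulting function is $f=M\psi_0\prod_i(1-\psi_{\vartheta_i})$.
If $\dist(x_i,A)\ge\eps/2$, then $\psi_0=0$ on the Euclidean ball of radius $\eps/4$ around $x_i$.
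Otherwise $\psi_{\vartheta_i}=1$ on that ball.
In both cases $f$ vanishes there, so it interpolates and $\omega_{\eps/4}=0$.
A small change of the parameters keeps $W_1x_i$ in this ball and leaves every value of $\chi$ unchanged.
So the outputs at the training inputs stay zero, every $a_i^Q$ vanishes, and $\Flat=0$ for any metric.
Finally, $f=M$ on $A\setminus\bigcup_iA_{\vartheta_i}^\eps$, a set of mass at least $\delta-n/m$.
\qed
\end{proof}

\subsection{Proof of Cor.~\ref{cor:char}}\label{app:char}
\begin{proof}
The zero model shows that $\mathsf E_P\ge0$.
If $0\le\delta<\delta_P(4r,n/\gamma,\Ent/n)$, then Thm.~\ref{thm:converse} gives $\mathsf E_P\ge\delta-\gamma$.
This proves the lower bound.

For the upper bound, apply Thm.~\ref{thm:main} with $f^\star=0$, $\zeta=0$, $\beta=1/2$, the displayed values of $\eps,m,R$, and any $\delta>\delta_P(\eps,m,R)$.
Since $n\ge200$, we have $m\ge1$ and $\lambda=\log(32m)\le\log n$, so the hypotheses hold.
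Moreover, $\Delta\le\gamma+2/n\le3\gamma$.
For the solutions in the definition of $\mathsf E_P$, only the term $M^2(\delta+\Delta)$ of \eqref{eq:main} remains.
The event of the theorem meets every event of probability greater than $1/2$, so $\mathsf E_P\le C(\delta+3\gamma)$.
\qed
\end{proof}

\subsection{Proof of Prop.~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
\textit{The distribution.}
A spherical cap of angular radius $\pi/3$ has normalized measure at most $e^{-d/8}$ \cite{ball}, and $N\le n\le e^{d/8}$.
So there are points $c_1,\dots,c_N$ of norm $10$ with pairwise distances at least $10$.
Let $Z$ be uniform on them.
Let $X$ be $Z$ plus the projection of $\xi/\sqrt d$ onto the closed ball of radius $2$, where $\xi$ is standard Gaussian in $\mathbb R^d$.
Then $8\le\|X\|\le12$, and we let $\mathcal X$ be the closed ball of radius $12$.

\smallskip\noindent\textit{The model.}
Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on the ball of radius $3$, and zero outside the ball of radius $4$.
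With the trivial group and the Euclidean metric, so that $C_{\mathrm{sec}}=1$, define
\begin{align*}
\tilde f(z,v_1,\dots,v_K):=\sum_{j=1}^K\chi(z-c_j)\bigl(1-v_j^\top(z-c_j)\bigr).
\end{align*}
Let $\mathcal S$ be given by $W_1=I$ and $\|v_j\|^2\le8n_0$.
The summands have disjoint supports, so moving each $v_j$ by at most $1/(4\sqrt n)$ changes the function by at most $1/\sqrt n$.
The volumetric bound gives a net of size $(1+8\sqrt{8n_0n})^{Kd}\le(24n)^{Kd}=e^{\Ent}$.

\smallskip\noindent\textit{The solution.}
Let $n_j$ be the number of samples with $Z=c_j$, and let $E_j$ be the $n_j\times d$ matrix whose rows are the corresponding vectors $\xi_i/\sqrt d$.
By Chernoff's bound, $n_j\le2n_0\le d/16$ except with probability $e^{-n_0/3}$.
A standard Gaussian $k\times d$ matrix with $k\le d$ has smallest singular value at least $\sqrt d-\sqrt k-t$, except with probability $e^{-t^2/2}$ \cite{davidson}.
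Taking $t=\sqrt d/4$, the smallest singular value of $E_j$ is at least $1/2$, except with further probability $e^{-d/32}$.
Each $\xi_i$ has norm at most $2\sqrt d$, so that the projection is inactive, except with probability $e^{-d/2}$.
For large $C_0$, all these events hold together with probability at least $1-1/n$.

On this event, let $v_j$ be the solution of $E_jv_j=\mathbf 1$ with least norm, taking $v_j=0$ if $n_j=0$.
Then $\|v_j\|^2\le4n_j\le8n_0$, so the parameters lie in $\mathcal S$.
The model interpolates, and it is affine within distance $3$ of each $c_j$, $j\le N$.
Hence $\omega_1=0$.

At a training input with $Z=c_j$ and $j\le K$, the squared norm of the parameter gradient is $\|v_j\|^2\|x_i\|^2+\|x_i-c_j\|^2\le1152n_0+4$.
Such inputs form a fraction at most $2K/N$ of the sample, and the gradient vanishes at the others.
Since $\kappa\le1/64$, we get $\kappa\,\Flat\le37n_0K/N=F$.

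Given $Z=c_j$ with $j\le K$, symmetry gives $v_j^\top(X-c_j)\le0$ with probability at least $1/2$.
The clipped prediction is then $1$.
So $\Egen\ge K/(2N)$.
The second inequality of the proposition follows from $F\,\Ent/(nd)=37(K/N)^2\log(24n)$.

\smallskip\noindent\textit{Comparison with Cor.~\ref{cor:noise}.}
We have $n\ge64N\log n$, and the radius in the corollary satisfies
\begin{align*}
\eps^2=\frac{96\log^2n}{d}+\frac2{n_0}\sqrt{\frac{\log(24n)\log n}{37}}\le\frac1{100}
\end{align*}
for large $C_0$.
Thus $\omega_{10\eps}=0$, and the corollary applies with $f^\star=0$.
The first term of \eqref{eq:noise} is zero, and the second is at most $C(K/N)\log n$.
The third is at most $C(K/N)\log^2n$ because $n_0\le d/32$, and the fourth is $1/n\le K/N$.
\qed
\end{proof}

\end{document}
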